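\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\def\Fc{{\cal F}}
\def\Dc{{\cal D}}
\def\ep{\hbox{ }\hfill$\Box$\par\medskip}

\begin{document}
\title{Optimal insurance demand under compound Poisson shocks:
the exact cost of bounded dual controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent with power utility of exponent in $(0,1)$ buys proportional insurance
against bounded compound Poisson claims and must remain solvent. The dual
problem has an intensity control and a singular control. Mnif's
characterization of its value assumes that a dual solution exists, and that
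there are finitely many claim sizes, so that the intensity control can be
bounded. We determine the limits of both assumptions when income exceeds the
premium for full cover and this premium exceeds the expected claims. The dual
problem then has no solution, for any claim law. The intensity control can be
bounded without loss if and only if the largest claim size is an atom. For every
claim law, we give two-sided estimates of the error caused by large bounds $n$
and $k$ on the two controls, in terms of $1/k$ and of the upper quantiles of the
claims. We find the exact leading term when the largest size is an atom or its
distance to these quantiles is regularly varying. Convergence in $n$ can be
arbitrarily slow, even for smooth claim densities.
\end{abstract}

\noindent{\bf Key words~:} Optimal insurance; state constraint; duality;
singular control; penalization; rate of convergence

\vspace{3mm}
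\noindent{\bf MSC Classification (2020)~:} 93E20, 91G05, 49N15.

\section{Introduction}

We consider an agent who faces compound Poisson shocks, chooses at each date the
fraction of them to retain, and has to remain solvent. Continuous-time models of
insurance demand go back to Briys \cite{briys} and Gollier \cite{gollier}. Touzi
\cite{touzi} treated marked point process shocks by convex duality, in a
multiplicative model where wealth is automatically positive. With additive
shocks, solvency is a state constraint. He and Pag\`es \cite{hepages} and El
Karoui and Jeanblanc-Picqu\'e \cite{ekj} showed, in complete Brownian markets,
that such a constraint adds a nonincreasing factor $D$ to the dual variable.
Mnif and Pham \cite{mnifpham} developed this duality for convex families of
semimartingales.

Mnif \cite{mnif} applied it to the insurance problem. The dual variable is a
product $Z^\rho D$, where $Z^\rho$ is the density which multiplies the claim
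intensity by $\rho$. The characterization of the dual value function $\tilde v$
as the unique viscosity solution of a variational inequality
\cite[Corollary 5.1]{mnif} is stated under two restrictions. The dual problem is
assumed to have a solution. The set of claim sizes is assumed to be finite,
which serves to reduce the infimum over $\rho$ in the Hamiltonian to a bounded
set. One could hope to improve this result by proving dual existence, and by
bounding the controls for general claims, exactly or with a small error.

In this paper, we show how far this can be done. We keep the model of
\cite{mnif}, with bounded claims and power utility. We assume that the income
rate exceeds the premium rate for full cover, and that the latter exceeds the
expected claims per unit of time. In the other cases allowed in \cite{mnif},
solvency before the horizon plays no role (Remark \ref{rem:cases}). Let $M$ be
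the largest claim size, and let $h(u)$ be the width of the shortest interval
$[M-h(u),M]$ in which claims arrive at rate at least $u$. Let $\tilde v_{n,k}$
be the dual value when $\rho\le n$ and $D$ decreases at a relative rate of at
most $k$. For each fixed horizon and initial point, we prove the following.
\begin{itemize}
\item The dual problem has no solution, even if there is only one claim size
(Theorem \ref{thm:nonexistence}).
\item For every claim law there are $\kappa,K>0$ such that, for large $n$ and
$k$,
\[
\kappa\Big(h(\kappa/n)+\frac1k\Big)\le\tilde v_{n,k}-\tilde v\le
K\Big(h(K/n)+\frac1k\Big).
\]
If $h$ is regularly varying, the error is equivalent to $A\,h(1/n)+B/k$. If $M$
is an atom, it is equivalent to $B/k$. The constants $A$ and $B$ are positive,
and we express them through the optimal strategy and its adjoint process
(Theorem \ref{thm:rate}).
\item The control $\rho$ can be bounded without changing the value if and only
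if $M$ is an atom. This remains true when the bound may be any locally bounded
function of the dual state (Corollary \ref{cor:atom}).
\item The error can tend to zero arbitrarily slowly, even for a $C^\infty$ claim
density (Example \ref{ex:slow}). When $M$ is not an atom, the variance and the
entropy of nearly optimal dual densities blow up, with explicit lower bounds
(Corollary \ref{cor:variance}).
\end{itemize}
These results concern the dual control problem. We make no claim about viscosity
solutions.

It has long been known that dual minimizers may lose mass. See Kramkov and
Schachermayer \cite{ks} and, with a random endowment, Cvitani\'c, Schachermayer
and Wang \cite{csw} and Larsen, Soner and \v Zitkovi\'c \cite{lsz}. In
exponential L\'evy models without income, this can happen when the optimal
portfolio reaches the limit set by the extreme jumps, and whether it does
depends on the L\'evy triplet; see Hurd \cite{hurd} and Nutz \cite{nutz}. The
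same mechanism operates here, but for every claim law and every positive
loading, and the factor $D$ is unable to represent the lost mass. The closest
general result is due to Mostovyi and S\^irbu \cite{ms}. For investment and
consumption under a no-borrowing constraint, they obtain a minimizer in a closed
dual domain and approximate it by products of densities and nonincreasing
processes. Our results measure the cost of such an approximation. For an impulse
control problem, Bernhart, Pham, Tankov and Warin \cite{bptw} bound the error
due to intensity controls $\rho\le n$ by $O(n^{-1/2+\delta})$ for each small
$\delta>0$. We know of no earlier rate, upper or lower, for the present problem.

The proofs use the adjoint process of the stochastic maximum principle (see Tang
and Li \cite{tangli}). For the lower bound, we give the agent two more
instruments: an excess-of-loss cover priced at $n$ times its expected cost, and
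a loan at interest rate $k$. The link between a borrowing rate and a bounded
dual control is classical; see Cvitani\'c and Karatzas \cite{ck}. For the upper
bound, we build a dual control which moves the lost mass onto the largest claims
and removes it just after they occur.

Section 2 presents the model. Section 3 introduces the dual problem, the adjoint
process and the upper bound. Non-existence is proved in Section 4, and the rates
are obtained in Section 5. The three longer proofs are collected in the
Appendix.

\section{Problem formulation}

Fix $T>0$. Let $\pi$ be a finite measure on $C=[0,M]$, where $M>0$ belongs to
the support of $\pi$. We set $\lambda=\pi(C)$ and $m=\int_Cz\,\pi(dz)$. On a
complete probability space $(\Omega,\Fc,P)$, let $\mu$ be a Poisson random
measure with compensator $\pi(dz)ds$, let $\tilde\mu$ be the compensated
measure, and let $(\Fc_s)$ be the completed natural filtration. The claims are
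the points $(T_i,z_i)$ of $\mu$. We write $N$ for their number in $[0,T]$ and
$\tau$ for the time of the last one, with $\tau=0$ if $N=0$.

The agent receives income at rate $\alpha$. She retains a predictable fraction
$\theta_s\in[0,1]$ of the claims and pays a premium at rate $\beta(1-\theta_s)$.
With $c=\alpha-\beta$, her wealth is
\begin{equation}\label{wealth}
X^{x,\theta}_s=x+\int_0^s(c+\beta\theta_u)\,du
-\int_0^s\!\int_C\theta_uz\,\mu(du,dz).
\end{equation}
The pair $(x,\theta)$ is admissible if $X^{x,\theta}\ge0$ on $[0,T]$. The
utility function and its conjugate are
\[
U(x)=\frac{x^\eta}{\eta},\qquad\tilde U(y)=\frac{y^{-\gamma}}{\gamma},
\qquad 0<\eta<1,\quad\gamma=\frac{\eta}{1-\eta}.
\]
We start at time $0$, since starting at $t<T$ amounts to replacing $T$ by $T-t$.
The following assumption is in force throughout, except in Remarks
\ref{rem:cases} and \ref{rem:sharp}.

\begin{Assumption}\label{ass}
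$\alpha>\beta>m$.
\end{Assumption}

\begin{Remark}\label{rem:cases}
{\rm The standing condition in \cite{mnif} is $\alpha\ge\beta\ge0$. If
$\beta\le m$, then $E[X_T^{x,\theta}]\le x+cT$, and full insurance $\theta=0$ is
optimal by Jensen's inequality. If $\alpha=\beta>m$, then $X^{x,\theta}$ is a
martingale under the equivalent measure which multiplies the intensity by
$\beta/m$, so that solvency at $T$ implies solvency at all earlier dates.}
\end{Remark}

The upper end of the claim law is described by the quantile function
\[
h(u)=\inf\{\epsilon\ge0:\ \pi([M-\epsilon,M])\ge u\},\qquad0\le u\le\lambda .
\]
It is nondecreasing and tends to $0$ at $0$, and $h(u)=0$ if and only if
$u\le\pi(\{M\})$. Moreover $\pi((M-h(u),M])\le u$, and $\pi$ is the image of
Lebesgue measure on $(0,\lambda]$ under $M-h$. We say that $h$ is regularly
varying with index $\xi\ge0$ if it is positive on $(0,\lambda]$ and
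$h(us)/h(s)\to u^\xi$ as $s\downarrow0$, for every $u>0$.

We use the following standard facts (see Br\'emaud \cite{bremaud}). For
predictable $R\ge0$, one has $E\int R\,d\mu=E\int R\,\pi(dz)ds$. In particular,
a predictable set is $dP\,ds\,\pi(dz)$-null if and only if almost surely no
claim falls in it. Every martingale is a constant plus an integral with respect
to $\tilde\mu$. The values of an optional process at the claim times can be
written $R_{T_i}(z_i)$ with $R$ predictable.

\medskip\noindent{\bf Notations:} Relations between predictable quantities are
understood up to null sets. We fix $y>0$. The letter $K$ denotes a large
constant whose value may vary. It depends on the data
$(\alpha,\beta,\pi,\eta,T,y)$ and never on $n$ or $k$. We write $x_+=\max(x,0)$
and $x^-=\max(-x,0)$, and set $1/\infty=0$.

\section{Dual optimization problem}

A dual control is a pair $(\rho,D)$ of the following kind. The field
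$\rho_s(z)>0$ is predictable, $|\log\rho|+\rho$ is almost surely
$\pi(dz)ds$-integrable, and
\[
Z={\cal E}\Big(\int_0^\cdot\!\int_C(\rho_s(z)-1)\,\tilde\mu(ds,dz)\Big)
\]
satisfies $E[Z_T]=1$. The process $D$ is nonnegative, nonincreasing, predictable
and c\`adl\`ag, with $D_{0-}=1$. All our theorems hold, with the same proofs, if
one also requires $D_0=1$. We put $Y=yZD$ and
$r(\rho_s)=\int_Cz\rho_s(z)\,\pi(dz)$. The dual problem of \cite{mnif} is
\begin{equation}\label{dual}
\tilde v=\inf_{\rho,D}J(\rho,D),\qquad
J(\rho,D)=E\Big[\tilde U(Y_T)
+\int_0^TY_s\big(c+(\beta-r(\rho_s))_+\big)ds\Big].
\end{equation}
For $1\le k<\infty$, let $\Dc^k$ be the set of processes
$D=\exp(-\int_0^\cdot k_s\,ds)$ with $k_s\in[0,k]$ predictable. Let $\Dc^\infty$
be the set of all the processes $D$ above. For $n,k\in[1,\infty]$, we define
\[
\tilde v_{n,k}=\inf\{J(\rho,D):\ \rho\le n,\ D\in\Dc^k\}.
\]

\begin{Lemma}\label{lem:budget}
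Let $X'$ be a bounded process with $dX'_s=G_s\,ds-\int_CR_s(z)\mu(ds,dz)$, where
$G$ and $R$ are predictable, $G$ is bounded and $R\ge0$. Set $X'_{0-}=X'_0$. For
every dual control,
\[
E[Y_TX'_T]=yX'_0+E\int_0^TY_s\Big(G_s-\int_C\rho_sR_s\,d\pi\Big)ds
+yE\Big[Z_T\int_{[0,T]}X'_{s-}\,dD_s\Big].
\]
\end{Lemma}
{\bf Proof.} Pathwise,
$D_TX'_T=X'_0+\int_{(0,T]}D_s\,dX'_s+\int_{[0,T]}X'_{s-}dD_s$. The variable
$\int R\,d\mu$ is bounded because $X'$ and $G$ are. Take expectations under
$Z_T\cdot P$, for which $\mu$ has compensator $\rho\,\pi(dz)ds$, and use the
predictability of $D$.\ep

Let $\phi(x)=\min(x_+/M,1)$. We denote by $\hat v$ the supremum of
$E[U(X^{x,\theta}_T)]-xy$ over admissible pairs.

\begin{Lemma}\label{lem:primal}
The supremum $\hat v$ is attained. A pair with $x\ge0$ is admissible if and only
if $\theta_s=f_s\phi(X^{x,\theta}_{s-})$ for some predictable $f$ with values in
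$[0,1]$.
\end{Lemma}
{\bf Proof.} For each $s$, the map $(x,\theta)\mapsto X^{x,\theta}_s$ is affine
and continuous from $\mathbb R\times L^2(ds\,dP)$ to $L^2(P)$. The admissible
set is therefore closed and convex. The criterion is concave, continuous and at
most $U(x+\alpha T)-xy$, so a maximizer exists by weak compactness.

Wealth increases between claims. Admissibility thus means that no claim falls in
$\{\theta_sz>X^{x,\theta}_{s-}\}$. This set is null if and only if
$M\theta_s\le X^{x,\theta}_{s-}$ almost everywhere.\ep

From now on $(x,\theta)$ is a fixed maximizer, $X=X^{x,\theta}$ and
$\theta_s=f_s\phi(X_{s-})$. Between claims $X$ increases at rate at least $c$.
Hence $X_{s-}>0$ for all $s\in(0,T]$, and $X$ takes the values $0$ and $M$ at
finitely many times only. Also $X_T\ge c(T-\max(\tau,s))$, which gives
\[
U'(X_T)\le c^{\eta-1}\Big((T-s)^{\eta-1}
+\sum_{s<T_i\le T}(T-T_i)^{\eta-1}\Big).
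\]
It follows that
\begin{equation}\label{marginal}
U'(x+\alpha T)\le E[U'(X_T)\mid\Fc_s]\le K(T-s)^{\eta-1},\qquad s<T.
\end{equation}
Lemma \ref{lem:budget} applied to $X$ shows that, for every dual control,
\begin{align}
J(\rho,D)-\hat v={}&E\big[\tilde U(Y_T)-U(X_T)+X_TY_T\big]\nonumber\\
&+E\int_0^TY_s\big((\beta-r(\rho_s))_+-\theta_s(\beta-r(\rho_s))\big)ds
\nonumber\\
&+yE\Big[Z_T\int_{[0,T]}X_{s-}\,(-dD_s)\Big].\label{gap}
\end{align}
Each of the three terms is nonnegative. In particular $\tilde v\ge\hat v$.

The next lemma describes the adjoint process $p$, that is, the marginal utility
of wealth along the optimal path. We set $W_s=X_s+c(T-s)$.

\begin{Lemma}\label{lem:adjoint}
There are a positive c\`adl\`ag adapted process $p$ with $p_T=U'(X_T)$ and a
positive predictable field $\hat\rho$ with the following properties, where
$\hat r_s=r(\hat\rho_s)$.\\
1) One has
\[
dp_s=p_{s-}\Big(-\ell_s\,ds+\int_C(\hat\rho_s(z)-1)\tilde\mu(ds,dz)\Big),\qquad
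\ell_s=\frac{(\beta-\hat r_s)_+}{M}\,1_{\{X_{s-}<M\}}.
\]
2) One has $p_0\le y$ and $x(y-p_0)=0$. Moreover $f=1$ on $\{\hat r<\beta\}$ and
$f=0$ on $\{\hat r>\beta\}$. In particular, $M\theta_s=X_{s-}$ where
$\ell_s>0$.\\
3) The ratios
\begin{equation}\label{ratios}
\frac{p_s}{W_s^{\eta-1}}\qquad\mbox{and}\qquad
\frac{\hat\rho_s(z)}{(1-\theta_sz/W_{s-})^{\eta-1}}
\end{equation}
lie in $[1/K,K]$. If $\int_C(M-z)^{\eta-1}\pi(dz)=\infty$, and in particular if
$\pi(\{M\})>0$, then $\hat\rho$ is bounded.
\end{Lemma}
{\bf Proof.} See Appendix.\ep

Thus $p$ loses mass at the rate $\ell$, at times when wealth is positive but a
claim of size $M$ would exhaust it. By the last term of (\ref{gap}), $D$ cannot
decrease at such times without a cost. To quantify this cost, put
$\Phi(w)=-w-\log(1-w)$ and, for $\ell,q\ge0$,
\begin{equation}\label{psi}
\psi(\ell,q)=\sup_{0\le w<1}\{\ell w-q\Phi(w)\}
=\ell-q\log\Big(1+\frac\ell q\Big),\qquad\psi(\ell,0)=\ell .
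\end{equation}
This function is homogeneous of degree one, and it is positive for $\ell>0$. Let
$q_s=\hat\rho_s(M)\pi(\{M\})$ and
\begin{equation}\label{B}
B=c\,\Big(\psi(y-p_0,p_0)+E\int_0^Tp_s\,\psi(\ell_s,q_s)\,ds\Big).
\end{equation}
This is finite, since $\ell\le\beta/M$ and $p_s\le K(T-s)^{\eta-1}$.

\begin{Proposition}\label{prop:upper}
Let $\bar\ell=1+\beta/M$ and $\epsilon_n=h(\bar\ell/n)$. As
$\min(n,k)\to\infty$,
\[
\tilde v_{n,k}-\hat v\le
E\int_0^Tp_s\theta_s\int_0^{\ell_s}h(u/n)\,du\,ds+\frac Bk
+o\Big(\epsilon_n+\frac1k\Big).
\]
Consequently $\tilde v=\hat v$.
\end{Proposition}
{\bf Proof.} See Appendix.\ep

The equality $\tilde v=\hat v$ is the conjugate duality relation, which is taken
in \cite{mnif} from \cite{mnifpham} under the assumption that a dual solution
exists.

\section{Non-existence}

The following lemma will show that the solvency constraint binds with positive
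probability, however large the initial wealth is.

\begin{Lemma}\label{lem:binds}
Let $Y$ be a c\`adl\`ag adapted process with values in $[1/L,L]$ on $[0,T/2]$,
for some $L\ge1$. Assume that $Y_{T_i}=Y_{T_i-}\,\rho_{T_i}(z_i)$ for a
predictable field $\rho$. Then the set $\{r(\rho_s)<\beta,\ \theta_s<1\}$ has
positive $ds\,dP$ measure.
\end{Lemma}
{\bf Proof.} Suppose that this set is null. Put
\[
\delta=\log(\beta/m)>0,\qquad L'=\frac{2(\delta+2\log L)}{M},\qquad
F=\log Y-L'X.
\]
A claim $(s,z)$ makes $F$ jump by $\log\rho_s(z)+L'\theta_sz$. For almost every
$(s,\omega)$ with $s<T/2$, this quantity is at least $\delta$ on a set of sizes
$z$ of positive measure. Indeed, if $r(\rho_s)\ge\beta$, then $\rho_s\ge\beta/m$
on such a set. Otherwise $\theta_s=1$, and the sizes $z\ge M/2$ will do, because
$\rho\ge L^{-2}$.

The process $F$ is bounded on $[0,T/2]$. Let $S$ be the essential supremum of
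$F_{s-}$ over $(0,T/2)\times\Omega$. The predictable set
\[
\{s<T/2,\ F_{s-}>S-\delta,\ \log\rho_s(z)+L'\theta_sz\ge\delta\}
\]
is not null, so a claim falls in it with positive probability. By right
continuity, $F>S$ during a time interval following this claim. This contradicts
the definition of $S$.\ep

By (\ref{ratios}), the lemma applies to $p$ and $\hat\rho$. Where
$\hat r_s<\beta$ and $\theta_s<1$, we have $f_s=1$, hence $X_{s-}<M$, and
therefore $\ell_s>0$ and $\theta_s>0$. We conclude that
\begin{equation}\label{positive}
A_0:=E\int_0^Tp_s\theta_s\ell_s\,ds>0\qquad\mbox{and}\qquad B>0.
\end{equation}

\begin{Theorem}\label{thm:nonexistence}
Under Assumption \ref{ass}, the dual problem {\rm(\ref{dual})} has no solution,
for any $T>0$ and $y>0$.
\end{Theorem}
{\bf Proof.} Let $(\rho,D)$ be a solution. Since $\tilde v=\hat v$, the three
terms of (\ref{gap}) vanish. The first gives $Y_T=U'(X_T)$. As $X_{s-}>0$ on
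$(0,T]$, the third shows that $D$ is constant on $[0,T]$. So $Y$ is the
martingale $E[U'(X_T)\mid\Fc_s]$, and by (\ref{marginal}) it satisfies the
hypotheses of Lemma \ref{lem:binds}. The second term is then positive, a
contradiction.\ep

\begin{Remark}\label{rem:sharp}
{\rm The condition $\beta>m$ cannot be dropped. Let $\alpha>\beta$ and
$0\le\beta\le m$, and take $y=U'(x+cT)$ with $x\ge0$. Identity (\ref{gap}) holds
for any admissible pair, with its criterion in place of $\hat v$. For the pair
$(x,0)$ and the control $\rho=1$, $D=1$, the three terms vanish. This control is
therefore optimal.}
\end{Remark}

\section{Bounded dual controls}

All our lower bounds come from one inequality.

\begin{Proposition}\label{prop:lower}
Fix $K_0>0$. Let $n,\epsilon\in[0,\infty)$ and $k\in[1,\infty]$, and let $b$ be
predictable with values in $[0,K_0]$. Set
\[
\Xi_s(z)=(z-M+\epsilon b_s)_+,\qquad j_s=n\int_C\Xi_s\,d\pi,\qquad
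\nu=\epsilon+\frac1k,
\]
and assume that $j\le K_0\epsilon$. As $\nu\to0$, every dual control with
$D\in\Dc^k$ satisfies
\begin{multline*}
J(\rho,D)-\tilde v+E\int_0^TY_s\int_C(\rho_s-n)_+\Xi_s\,d\pi\,ds\\
\ge E\int_0^Tp_s\theta_s(\epsilon\ell_sb_s-j_s)\,ds+\frac Bk-o(\nu).
\end{multline*}
The remainder depends only on $\nu$, $K_0$ and the data.
\end{Proposition}
{\bf Proof.} See Appendix.\ep

We can now state the main result. Infinite values of $n$ or $k$ are allowed.

\begin{Theorem}\label{thm:rate}
Let Assumption \ref{ass} hold, and fix $T>0$ and $y>0$.\\
1) There are $\kappa,K>0$ such that, for all sufficiently large $n$ and $k$,
\[
\kappa\Big(h(\kappa/n)+\frac1k\Big)\le\tilde v_{n,k}-\tilde v\le
K\Big(h(K/n)+\frac1k\Big).
\]
2) If $\pi(\{M\})>0$, then $\tilde v_{n,k}-\tilde v=(B+o(1))/k$ as
$\min(n,k)\to\infty$.\\
3) If $h$ is regularly varying with index $\xi\ge0$, then, as
$\min(n,k)\to\infty$,
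\[
\tilde v_{n,k}-\tilde v=(1+o(1))\Big(A\,h(1/n)+\frac Bk\Big),\qquad
A=\frac1{1+\xi}\,E\int_0^Tp_s\theta_s\ell_s^{1+\xi}\,ds>0.
\]
\end{Theorem}
{\bf Proof.} The upper bounds follow from Proposition \ref{prop:upper}. In case
2) we use that $\epsilon_n=0$ for large $n$. In case 3) we use that
$\epsilon_n=O(h(1/n))$ and that $h(u/n)/h(1/n)\to u^\xi$ boundedly on
$(0,\bar\ell]$.

For the lower bounds we apply Proposition \ref{prop:lower} to controls with
$\rho\le n$, for which the integral on its left-hand side vanishes. The choice
$\epsilon=0$ requires no bound on $\rho$. It settles case 2), as well as the
case $n=\infty$ of 1) and 3).

For 1), fix $\kappa_0>0$ such that $\kappa_0E\int_0^Tp_s\,ds\le A_0/4$. Take
$\epsilon=h(\kappa_0/n)$. For any $b\le1$,
\begin{equation}\label{price}
j_s\le n\epsilon\,\pi((M-\epsilon,M])\le\kappa_0\epsilon .
\end{equation}
With $b=1$ we obtain the lower bound $3A_0\epsilon/4+B/k-o(\nu)$, and we
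conclude by (\ref{positive}).

For 3), fix $\delta\in(0,1)$. Take $\epsilon=h(1/n)$ and
$b_s=(1-\delta)\ell_s^\xi$, with $0^0=1$. Then
\[
\frac{j_s}{\epsilon}
=\int_0^{n\lambda}\Big(b_s-\frac{h(u/n)}{h(1/n)}\Big)_+du .
\]
Choose $u_0$ with $u_0^\xi>\sup b$. For large $n$ the integrand vanishes when
$u\ge u_0$. Hence $j_s/\epsilon$ is bounded, and it converges to
\[
\int_0^\infty(b_s-u^\xi)_+\,du\le\int_0^{\ell_s}(\ell_s^\xi-u^\xi)\,du
=\frac{\xi}{1+\xi}\,\ell_s^{1+\xi}.
\]
The limit of $\ell_sb_s-j_s/\epsilon$ is thus at least
$(\frac1{1+\xi}-\delta)\ell_s^{1+\xi}$. We apply dominated convergence and let
$\delta\downarrow0$.\ep

\begin{Remark}
{\rm If $\pi(\{M\})=0$ and $x>0$, then $p_0=y$ and $q=0$. In this case
(\ref{B}) reduces to $B=(\alpha-\beta)\big(y-E[U'(X_T)]\big)$.}
\end{Remark}

\begin{Example}\label{ex:slow}
{\rm Suppose that $\pi$ has a density equivalent to a positive multiple of
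$(M-z)^{d-1}$ at $M$, with $d>0$. Then $\xi=1/d$, and
$\tilde v_{n,\infty}-\tilde v$ is equivalent to a positive multiple of
$n^{-1/d}$. If the density equals $\exp(-1/(M-z))$ near $M$, the error is
equivalent to $A/\log n$.

No rate holds for all smooth densities. Let $\alpha>\beta>0$, and let
$(\delta_n)_{n\ge1}$ be a positive sequence tending to $0$. For $i\ge1$, choose
a nonzero smooth function $\varphi_i\ge0$ supported in
$(1-2^{-i},1-2^{-i-1})$, such that $\int\varphi_i\le2^{-i}n^{-2}$ for the
finitely many $n$ with $\sqrt{\delta_n}\ge2^{-i-1}$. Take these functions so
small that the density $\sum_i\varphi_i$ is $C^\infty$ and $m<\beta$. Then $M=1$
and $\pi([1-\sqrt{\delta_n},1])\le n^{-2}$. So $h(\kappa/n)\ge\sqrt{\delta_n}$
for large $n$, and $(\tilde v_{n,\infty}-\tilde v)/\delta_n\to\infty$ for every
$T$ and $y$.}
\end{Example}

The bound on $\rho$ used in \cite{mnif} for finitely many claim sizes depends on
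the dual state. The next result covers bounds of this kind too.

\begin{Corollary}\label{cor:atom}
Let Assumption \ref{ass} hold, and fix $T>0$ and $y>0$. The following are
equivalent.\\
(i) $\pi(\{M\})>0$.\\
(ii) $\tilde v_{n,\infty}=\tilde v$ for some finite $n$.\\
(iii) For some locally bounded function $\bar n$ on $(0,\infty)$, the infimum of
$J$ over the controls satisfying $\rho_s(z)\le\bar n(Y_{s-})$ equals $\tilde v$.
\end{Corollary}
{\bf Proof.} Theorem \ref{thm:rate} shows that (i) implies (ii), which clearly
implies (iii). Now let $\pi(\{M\})=0$, let $\bar n$ be locally bounded, and
consider the controls with $\rho_s\le\bar n(Y_{s-})$ and $J\le\tilde v+1$. Since
$Y$ is a supermartingale,
\[
E[Y_s]\le y\qquad\mbox{and}\qquad
E[Y_s^{-\gamma}]\le E[Y_T^{-\gamma}]\le\gamma(\tilde v+1).
\]
By Markov's inequality and the bound $p_s\le K(T-s)^{\eta-1}$, there is an $L$,
independent of the control, such that $b_s=1_{\{1/L\le Y_{s-}\le L\}}$ satisfies
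$E\int_0^Tp_s\theta_s\ell_sb_s\,ds\ge3A_0/4$.

Take $n\ge\sup_{[1/L,L]}\bar n$, $k=\infty$ and $\epsilon=h(\kappa_0/n)>0$. Then
$(\rho-n)_+\Xi=0$. Proposition \ref{prop:lower} and (\ref{price}) give
$J-\tilde v\ge A_0\epsilon/2-o(\epsilon)$, uniformly in the control. For a fixed
large $n$ the right-hand side is positive, so (iii) fails.\ep

The obstruction also appears if the size of a control is measured by its
variance or its entropy.

\begin{Corollary}\label{cor:variance}
Let Assumption \ref{ass} hold, fix $T>0$ and $y>0$, and write
$\pi_\epsilon=\pi((M-\epsilon,M])$. There is $\kappa>0$ such that, for small
$\epsilon>0$, every dual control with $J(\rho,D)\le\tilde v+\kappa\epsilon$
satisfies
\[
E[Z_T^2]\ge\frac{\kappa}{\pi_\epsilon}\qquad\mbox{and}\qquad
E[Z_T\log Z_T]\ge\kappa\log\Big(1+\frac1{\pi_\epsilon}\Big)-T.
\]
\end{Corollary}
{\bf Proof.} Let $N^\epsilon$ be the number of claims larger than $M-\epsilon$.
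It is a Poisson variable with mean $T\pi_\epsilon$. Apply Proposition
\ref{prop:lower} with $n=0$, $b=1$ and $k=\infty$. As $Y\le yZ$, the integral on
its left-hand side is at most $\epsilon yE[Z_TN^\epsilon]$. For $\kappa\le A_0/2$
and small $\epsilon$, we get $E[Z_TN^\epsilon]\ge A_0/(4y)$.

After decreasing $\kappa$, the first bound follows from the Cauchy--Schwarz
inequality. The second follows from the entropy inequality
$E[Z_T\log Z_T]\ge uE[Z_TN^\epsilon]-\log E[e^{uN^\epsilon}]$ with
$e^u=1+1/\pi_\epsilon$.\ep

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:adjoint}}

{\it Step 1: construction of $p$.} Put $a_s=f_s1_{\{X_{s-}<M\}}/M$ and
\[
\Gamma_s=\exp\Big(\beta\int_s^Ta_u\,du\Big)
\prod_{s<T_i\le T}(1-a_{T_i}z_i)\ \in[0,e^{\beta T/M}].
\]
This c\`adl\`ag process satisfies
\begin{equation}\label{flow}
\Gamma_s=1+\int_s^T\beta a_u\Gamma_u\,du
-\sum_{s<T_i\le T}a_{T_i}z_i\Gamma_{T_i}.
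\end{equation}
Let $p$ be the optional projection of $U'(X_T)\Gamma$. The latter is dominated
by an integrable variable, so $p$ is c\`adl\`ag, and it may replace
$U'(X_T)\Gamma$ in expected integrals against adapted increasing processes
\cite[VI.47 and VI.57]{dm}. We have $\Gamma_s\ge1$ when no claim follows $s$.
Together with (\ref{marginal}), this gives
\begin{equation}\label{pbound}
e^{-\lambda T}U'(x+\alpha T)\le p_s\le K(T-s)^{\eta-1}.
\end{equation}
Choose a predictable $\hat\rho>0$ with $p_{T_i}=p_{T_i-}\hat\rho_{T_i}(z_i)$.
Then $p_{s-}\hat\rho_s(z)$ also satisfies (\ref{pbound}). Define
$\ell_s=a_s(\beta-\hat r_s)$; Step 3 will show that this agrees with the formula
in the lemma.

Multiply (\ref{flow}) by $U'(X_T)$, condition on $\Fc_s$ and compensate the sum.
We obtain
\[
p_s=E\Big[U'(X_T)+\int_s^Tp_u\ell_u\,du\ \Big|\ \Fc_s\Big].
\]
So $p+\int_0^\cdot p_u\ell_u\,du$ is a martingale. Its integrand with respect to
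$\tilde\mu$ is determined by its jumps and equals $p_{s-}(\hat\rho_s-1)$. This
is the equation in 1).

Let $\zeta$ be a bounded process with $d\zeta_s=G_s\,ds-\int_CR_s(z)\mu(ds,dz)$,
where $G$ and $R$ are bounded and predictable. The product rule and
(\ref{pbound}) show that
\begin{equation}\label{product}
p\,\zeta-\int_0^\cdot p_s\Big(G_s-\ell_s\zeta_s
-\int_C\hat\rho_sR_s\,d\pi\Big)ds\quad\mbox{is a martingale.}
\end{equation}

\noindent{\it Step 2: first variation.} We state it in a form which will also
serve for Proposition \ref{prop:lower}.

\begin{Lemma}\label{lem:variation}
Fix $K_1>0$ and let $0<\nu\le1$. Let $X'$ be a bounded process satisfying
\[
dX'_s=(c+\beta\theta'_s-e_s)\,ds-\int_C(\theta'_sz-I_s(z))\,\mu(ds,dz),\qquad
\theta'_s=f_s\phi(X'_{s-})+g_s,
\]
where $e\ge0$, $I\ge0$ and $g$ are bounded and predictable. Assume that
\[
|X'_0-x|,\ |g|,\ I\ \le K_1\nu,\qquad\int_0^Te_s\,ds\le K_1\nu(1+N),\qquad
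X'_T\ge\frac{T-\tau}{K_1}.
\]
Then $|X'-X|+|\theta'-\theta|\le\nu K^{1+N}$, and
\[
E[U(X'_T)]-E[U(X_T)]\ge p_0(X'_0-x)
+E\int_0^Tp_s\big((\beta-\hat r_s)g_s-e_s\big)ds-o(\nu).
\]
The constant $K$ and the function $o(\cdot)$ depend only on $K_1$ and the data.
\end{Lemma}
{\bf Proof.} Let $\zeta=X'-X$. We have
$|\theta'_s-\theta_s|\le|\zeta_{s-}|/M+K_1\nu$. Thus
$|d\zeta_s/ds|\le\beta|\zeta_s|/M+K\nu+e_s$ between claims, and
$|\zeta_s|\le2|\zeta_{s-}|+K\nu$ at a claim. Gronwall's lemma gives the first
assertion.

By concavity, $U(X'_T)-U(X_T)\ge U'(X'_T)\zeta_T$. The difference
$U'(X'_T)-p_T$ tends to $0$ almost surely, uniformly over the processes
considered, and it is bounded by $K(T-\tau)^{\eta-1}$. This variable has a
finite moment of some order greater than one, and $K^N$ has all moments.
Dominated convergence gives
\[
E[U(X'_T)]-E[U(X_T)]\ge E[p_T\zeta_T]-o(\nu).
\]
By (\ref{product}), and since $I\ge0$,
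\[
E[p_T\zeta_T]\ge p_0\zeta_0+E\int_0^Tp_s
\big((\beta-\hat r_s)(\theta'_s-\theta_s-a_s\zeta_{s-})-e_s\big)ds.
\]
The function $\phi$ is affine away from $0$ and $M$. Hence
\begin{equation}\label{kink}
|\theta'_s-\theta_s-a_s\zeta_{s-}-g_s|\le\nu K^{1+N}\,
1_{\{{\rm dist}(X_{s-},\{0,M\})\le\nu K^{1+N}\}}.
\end{equation}
The indicator tends to $0$ almost everywhere, and
$p_s|\beta-\hat r_s|\le K(T-s)^{\eta-1}$. Dominated convergence ends the
proof.\ep

\noindent{\it Step 3: optimality conditions.} Let $\bar x\ge0$, and let $\bar f$
be predictable with values in $[0,1]$. By Lemma \ref{lem:primal}, the initial
wealth $x+\nu(\bar x-x)$ and the feedback
$\theta'_s=(f_s+\nu(\bar f_s-f_s))\phi(X'_{s-})$ define an admissible pair.
Apply Lemma \ref{lem:variation} with $e=I=0$, use the optimality of
$(x,\theta)$, divide by $\nu$ and let $\nu\to0$. We get
\[
(p_0-y)(\bar x-x)
+E\int_0^Tp_s(\beta-\hat r_s)(\bar f_s-f_s)\phi(X_{s-})\,ds\le0.
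\]
Since $\bar x$ and $\bar f$ are arbitrary and $\phi(X_{s-})>0$ for $s>0$, this
proves 2). The formula for $\ell$ in 1) follows.

\medskip\noindent{\it Step 4: the estimates.} Between claims
$dW_s/ds=\beta\theta_s\le\beta W_s/M$, and the jumps of $W$ are nonpositive. So
$X_T=W_T\le e^{\beta T/M}W_s$. As $\ell\ge0$, the process $p$ is a
supermartingale, and
\[
p_s\ge E[U'(X_T)\mid\Fc_s]\ge W_s^{\eta-1}/K.
\]
By 2), $\theta_s(\beta-\hat r_s)\ge\ell_sX_{s-}$. Hence $pX$ is a submartingale
by (\ref{product}), and $p_sX_s\le E[X_T^\eta\mid\Fc_s]\le KW_s^\eta$. By
(\ref{pbound}) we also have $c(T-s)p_s\le KW_s^\eta$. Adding these two
inequalities gives $p_s\le KW_s^{\eta-1}$. This bounds the first ratio in
(\ref{ratios}). Comparing its values before and after a claim bounds the second.

Finally, suppose that $\int_C(M-z)^{\eta-1}\pi(dz)=\infty$. Then
$\int_Cz(1-uz/M)^{\eta-1}\pi(dz)\to\infty$ as $u\uparrow1$. Where $\theta_s>0$
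we have $\hat r_s\le\beta$. The lower bound on $\hat\rho$ therefore keeps
$M\theta_s/W_{s-}$ away from $1$, and the upper bound shows that $\hat\rho$ is
bounded.\ep

\subsection{Proof of Proposition \ref{prop:upper}}

We may take $n$ and $k$ finite and large. The other cases follow by passing to
the limit, because $\tilde v_{n,k}$ is nonincreasing in both indices.

\medskip\noindent{\it Step 1: truncation of $\hat\rho$.} Let
$\rho^0=\min(\hat\rho,n)$. We distinguish two cases.\\
$\star$ If $\int_C(M-z)^{\eta-1}\pi(dz)=\infty$, let $\bar\rho$ be a constant
bound for $\hat\rho$, and set $\epsilon'_n=0$. Here $\rho^0=\hat\rho$.\\
$\star$ Otherwise, let $\bar\rho(z)=K(M-z)^{\eta-1}$, which bounds $\hat\rho$ by
(\ref{ratios}), and set $\epsilon'_n=n^{-1/(1-\eta)}=n^{-1-\gamma}$. Here
$u\,h(u)^{\eta-1}\le\int_0^uh^{\eta-1}\to0$ as $u\to0$, so that
$\epsilon'_n=o(h(1/n))$.

In both cases $\hat\rho\le\bar\rho\in L^1(\pi)$ and $\epsilon'_n=o(\epsilon_n)$.
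If $\hat\rho_s(z)>n$, then $1-\theta_sz/W_{s-}\le K\epsilon'_n$ by
(\ref{ratios}). Since $M\theta_s\le X_{s-}\le W_{s-}\le K$, we deduce that
\begin{equation}\label{trunc}
\hat\rho_s(z)>n\quad\Longrightarrow\quad
M-z\le K\epsilon'_n\ \mbox{ and }\ X_{s-}-M\theta_s\le K\epsilon'_n .
\end{equation}

\noindent{\it Step 2: the control $\rho$.} For $0\le u\le\lambda$, let
$\chi_u:C\to[0,1]$ equal $1$ above $M-h(u)$ and $0$ below it. Its value at
$M-h(u)$ is the least one for which $\int\chi_u\,d\pi=u$. Then $\chi_u$
increases with $u$, and $\int(M-z)\chi_u\,d\pi=\int_0^uh$. The function
\[
F_s(u)=\int_Cz\,(n-\rho^0_s)\,\chi_{u/n}\,d\pi,\qquad0\le u\le\bar\ell,
\]
is continuous and nondecreasing, with $F_s(0)=0$. Moreover
\[
0\le Mu-F_s(u)\le\bar\ell\epsilon_n
+M\int_C\bar\rho\,\chi_{\bar\ell/n}\,d\pi\longrightarrow0,
\]
and $\int(\hat\rho_s-n)_+d\pi\le\int(\bar\rho-n)_+d\pi\to0$. So the equation
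\[
F_s(u)=M\ell_s+\int_Cz(\hat\rho_s-n)_+\,d\pi
\]
has a smallest root $\ell^n_s\in[0,\bar\ell]$. This root is predictable, and
$\ell^n\to\ell$ uniformly. Define
\[
\sigma_s=(n-\rho_s^0)\,\chi_{\ell^n_s/n},\qquad\rho_s=\rho^0_s+\sigma_s .
\]
Then $1/K\le\rho\le n$, $\int\sigma_s\,d\pi\le\ell^n_s$ and
$\int\rho_s\,d\pi\le K$. By construction $r(\rho_s)=\hat r_s+M\ell_s$. This
equals $\beta$ if $\ell_s>0$, and $\hat r_s$ otherwise. Lemma \ref{lem:adjoint}
therefore gives
\begin{equation}\label{slack}
(\beta-r(\rho_s))_+=\theta_s(\beta-r(\rho_s)).
\end{equation}

We have $\int(M-z)\sigma_s\,d\pi\le\int_0^{\ell^n_s}h(u/n)\,du$. If
$\sigma_s\ne0$, then either $\ell_s>0$, in which case $X_{s-}=M\theta_s$, or
(\ref{trunc}) applies. Hence, uniformly in $(s,\omega)$,
\begin{equation}\label{layer}
\int_C(X_{s-}-\theta_sz)\,\sigma_s\,d\pi\le
\theta_s\int_0^{\ell_s}h(u/n)\,du+o(\epsilon_n).
\end{equation}
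Using (\ref{trunc}) again, we see that
\begin{equation}\label{mismatch}
\Delta_s:=\int_C(\rho_s-\hat\rho_s)\,d\pi-\ell_s
=\int_C(\rho_s-\hat\rho_s)\Big(1-\frac zM\Big)d\pi
\quad\mbox{satisfies}\quad|\Delta_s|\le K\epsilon_n .
\end{equation}
We also have, uniformly,
\begin{equation}\label{psisigma}
\int_C\psi(\sigma_s,\rho^0_s)\,d\pi\le\psi(\ell_s,q_s)+o(1).
\end{equation}
Indeed, if $\pi(\{M\})=0$, the integral is at most $\ell^n_s$, while
$\psi(\ell_s,q_s)=\ell_s$. If $\pi(\{M\})>0$, then for large $n$ we have
$\rho^0=\hat\rho$ and $\sigma_s=\ell_s1_{\{M\}}/\pi(\{M\})$. The integral then
equals $\psi(\ell_s,q_s)$ by homogeneity.

\medskip\noindent{\it Step 3: the control $D$.} Let $\bar Y$ start from $p_0$,
satisfy $d\bar Y_s=-\bar Y_s\int(\rho_s-1)d\pi\,ds$ between claims, and be
multiplied by $\rho^0_{T_i}(z_i)$ at each claim. Then
\begin{equation}\label{target}
\bar Y_s=p_s\Lambda_s\exp\Big(-\int_0^s\Delta_u\,du\Big)
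\le(1+K\epsilon_n)\,p_s,\qquad
\Lambda_s=\prod_{T_i\le s}\frac{\rho^0_{T_i}(z_i)}{\hat\rho_{T_i}(z_i)} .
\end{equation}
We let $D$ start from $1$ and decrease at the relative rate $k$ exactly when
$Y=yZD$ exceeds $\bar Y$. In other words, $\log(Y/\bar Y)$ starts from
$\log(y/p_0)\ge0$, jumps by $\log(\rho/\rho^0)\ge0$ at claims, and decreases at
speed $k$ while it is positive. This defines a dual control with $\rho\le n$ and
$D\in\Dc^k$. As $Y\le ye^{\lambda T}n^N$, the expectations in the next step are
finite.

The excess $V=Y-\bar Y$ is nonnegative. At a claim it becomes
$\rho_s(z)V_{s-}+\sigma_s(z)\bar Y_{s-}$, and between claims
\[
dV_s=-V_s\int_C(\rho_s-1)\,d\pi\,ds-kY_s1_{\{V_s>0\}}\,ds.
\]
By (\ref{gap}), (\ref{slack}) and the monotonicity of $\tilde U$,
\begin{equation}\label{split}
J(\rho,D)-\hat v\le S_1+S_2,
\end{equation}
where
\begin{align*}
S_1&=E[X_TV_T]+E\int_0^TkX_sY_s1_{\{V_s>0\}}\,ds,\\
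S_2&=E\big[\tilde U(\bar Y_T)-U(X_T)+X_T\bar Y_T\big].
\end{align*}

\noindent{\it Step 4: the term $S_1$.} We have $X_0V_0=x(y-p_0)=0$. The product
rule for $XV$ gives
\[
S_1=E\int_0^TV_s\big(c+\theta_s(\beta-r(\rho_s))\big)ds
+E\int_0^T\bar Y_s\int_C(X_{s-}-\theta_sz)\sigma_s\,d\pi\,ds.
\]
Since $\theta_s\le X_{s-}/M$ and $V\le Y1_{\{V>0\}}$, the contribution of
$\theta_s(\beta-r(\rho_s))$ is at most $\beta S_1/(Mk)$. With (\ref{layer}) and
(\ref{target}), we obtain
\begin{equation}\label{S1}
\Big(1-\frac{\beta}{Mk}\Big)S_1\le c\,E\int_0^TV_s\,ds
+E\int_0^Tp_s\theta_s\int_0^{\ell_s}h(u/n)\,du\,ds+o(\epsilon_n).
\end{equation}

To estimate $V$, we consider the process $\psi(V_s,\bar Y_s)\in[0,V_s]$. Recall
that $\psi$ is homogeneous and that
$\partial_\ell\psi(\ell,q)=\ell/(\ell+q)\le1$. Between claims, the derivative of
this process is
\[
-\psi(V_s,\bar Y_s)\int_C(\rho_s-1)\,d\pi-kV_s\le(\lambda-k)V_s .
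\]
Its jump at a claim is at most its value after the claim, which is
\[
\psi(\rho_sV_{s-}+\sigma_s\bar Y_{s-},\ \rho^0_s\bar Y_{s-})
\le\rho_sV_{s-}+\bar Y_{s-}\psi(\sigma_s,\rho^0_s).
\]
Taking expectations yields
\[
(k-K)\,E\int_0^TV_s\,ds\le\psi(y-p_0,p_0)
+E\int_0^T\bar Y_s\int_C\psi(\sigma_s,\rho^0_s)\,d\pi\,ds.
\]
By (\ref{psisigma}) and (\ref{target}), it follows that
\begin{equation}\label{excess}
c\,E\int_0^TV_s\,ds\le\frac{B+o(1)}{k}.
\end{equation}

\noindent{\it Step 5: the term $S_2$.} As $p_T=X_T^{\eta-1}$, we have
\[
S_2=E\big[X_T^\eta\,H(\bar Y_T/p_T)\big],\qquad
H(u)=\frac{u^{-\gamma}}{\gamma}+u-\frac1\eta,\qquad H(1)=H'(1)=0.
\]
On $\{\Lambda_T=1\}$ the integrand is at most $K\epsilon_n^2$, by
(\ref{mismatch}) and (\ref{target}).

The event $\{\Lambda_T<1\}$ can occur only in the second case of Step 1, and its
probability is at most $T\pi(\bar\rho>n)\le K/n$. On this event the integrand is
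at most
\[
KW_T^\eta\Lambda_T^{-\gamma}\le K\prod_{T_i\le T}
\Big(\frac{W_{T_i}}{W_{T_i-}}\Big)^{\eta}
\Big(\frac{\hat\rho_{T_i}(z_i)}{\rho^0_{T_i}(z_i)}\Big)^{\gamma}.
\]
A factor with $\hat\rho\le n$ is at most $1$. A factor with $\hat\rho>n$ is at
most $(K/n)^\gamma\le1$, by (\ref{ratios}) and the relation
$(1-\eta)\gamma=\eta$. At least one factor is of the second kind, so the product
is at most $Kn^{-\gamma}$. Thus
$S_2\le K\epsilon_n^2+K\epsilon'_n=o(\epsilon_n)$.

Combining this with (\ref{split}), (\ref{S1}) and (\ref{excess}) proves the
inequality. Its right-hand side tends to $0$, and
$\hat v\le\tilde v\le\tilde v_{n,k}$. Hence $\tilde v=\hat v$.\ep

\subsection{Proof of Proposition \ref{prop:lower}}

The case $\nu=0$ is the inequality $J\ge\tilde v$, so let $\nu>0$ be small. Fix
$0<\delta<\min(1,T)$. In this proof, constants and remainders may also depend on
$\delta$ and $K_0$, but not on $n$, $b$ or the dual control. If $k=\infty$, all
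the terms containing $k$ are to be omitted.

\medskip\noindent{\it Step 1: a strategy with an excess-of-loss cover and a
loan.} With the convention $0/0=0$, set
\[
w_s=\min\Big(1-\delta,\frac{\ell_s}{\ell_s+q_s}\Big)1_{\{s\le T-\delta\}},
\qquad\bar w=\min\Big(1-\delta,\frac{y-p_0}{y}\Big).
\]
Let $X'$ be the pathwise solution, with $X'_0=x-c\bar w/k$, of
\begin{gather*}
dX'_s=\big(c+(\beta-j_s)\theta'_s-k(X'_{s-})^-\big)ds
-\theta'_s\int_C\min(z,M-\epsilon b_s)\,\mu(ds,dz),\\
\theta'_s=f_s\,\phi\Big(\frac{X'_{s-}+cw_s/k}{1-\epsilon b_s/M}\Big)\in[0,1].
\end{gather*}
This has the form considered in Lemma \ref{lem:variation}, with
\[
I_s=\theta'_s\Xi_s,\qquad e_s=j_s\theta'_s+k(X'_{s-})^-,\qquad
g_s=\theta'_s-f_s\phi(X'_{s-}).
\]

We check the hypotheses of that lemma. For small $\nu$ we have $j\le\beta$ and
$\epsilon b\le M/2$. Since $\theta'_s(M-\epsilon b_s)\le(X'_{s-}+cw_s/k)_+$,
\begin{equation}\label{debt}
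\mbox{at a claim time $s$, either }X'_s=X'_{s-}\mbox{ or }X'_s\ge-cw_s/k .
\end{equation}
Above the level $-(1-\delta)c/k$, the drift of $X'$ is at least $\delta c$.
Hence $-(1-\delta)c/k\le X'\le x+\alpha T$. It follows that $|X'_0-x|$, $|g|$
and $I$ are at most $K\nu$. Between two claims, $X'$ is negative during a time
of at most $1/(\delta k)$, and $k(X')^-\le c$. So
$\int_0^Te_s\,ds\le K\nu(1+N)$.

After $T-\delta$ we have $w=0$, and by (\ref{debt}) a claim can neither create
nor increase a debt. For large $k$, the process $X'$ is therefore nonnegative on
$[T-\delta/2,T]$, with drift at least $c$. This gives
$X'_T\ge c\min(T-\tau,\delta/2)$, and Lemma \ref{lem:variation} applies.

\medskip\noindent{\it Step 2: weak duality.} Apply Lemma \ref{lem:budget} to
$X'$. For its drift $G$ and its jumps $R$,
\[
G_s-\int_C\rho_sR_s\,d\pi=c+\theta'_s(\beta-r(\rho_s))
+\theta'_s\int_C(\rho_s-n)\Xi_s\,d\pi-k(X'_{s-})^- .
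\]
If $k<\infty$, then $X'_{s-}dD_s\le k(X'_{s-})^-D_s\,ds$. If $k=\infty$, then
$X'\ge0$ and $X'_{s-}dD_s\le0$. Using $U(X'_T)\le\tilde U(Y_T)+Y_TX'_T$, we get
in both cases
\begin{equation}\label{weak}
J(\rho,D)+E\int_0^TY_s\int_C(\rho_s-n)_+\Xi_s\,d\pi\,ds
\ge E[U(X'_T)]-yX'_0 .
\end{equation}

\noindent{\it Step 3: the gain.} We know that $|g|\le K\nu$. Outside a set of
the form appearing in (\ref{kink}),
\[
\Big|g_s-a_s\Big(\frac{cw_s}{k}+\frac{\epsilon b_sX_{s-}}{M}\Big)\Big|
\le\nu^2K^{1+N}.
\]
Also $j_s|\theta'_s-\theta_s|\le\nu^2K^{1+N}$. Recall that
$a_s(\beta-\hat r_s)=\ell_s$, that $\ell_sX_{s-}/M=\ell_s\theta_s$, and that
$\tilde v=E[U(X_T)]-xy$. Lemma \ref{lem:variation} and dominated convergence
give
\begin{align}
E[U(X'_T)]-yX'_0-\tilde v\ge{}&
E\int_0^Tp_s\theta_s(\epsilon\ell_sb_s-j_s)\,ds
+\frac ck\Big((y-p_0)\bar w+E\int_0^Tp_s\ell_sw_s\,ds\Big)\nonumber\\
&-E\int_0^Tp_s\,k(X'_s)^-\,ds-o(\nu).\label{gain}
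\end{align}

\noindent{\it Step 4: the interest paid.} Let $k<\infty$. For $u>-c/k$, put
$\Psi(u)=(c/k)\Phi(ku^-/c)$. This is a nonnegative $C^1$ function with
\[
\Psi'(u)=-\frac{ku^-}{c-ku^-}.
\]
The drift of $X'$ is at least $c-k(X')^-$. So the derivative of $\Psi(X')$
between claims is at most $-k(X')^-$.

By (\ref{debt}), the jump of $\Psi(X')$ at a claim $(s,z)$ is at most
$(c/k)\Phi(w_s)$. It can be positive only if $X'_{s-}<\theta'_sz$. In that case
the first assertion of Lemma \ref{lem:variation} gives
\[
X_{s-}(1-z/M)\le X_{s-}-\theta_sz\le\nu K^{1+N}.
\]
For $s>0$, the set of sizes $z$ with $X_{s-}(1-z/M)\le\nu K^{1+N}$ decreases to
$\{M\}$ as $\nu\downarrow0$. We apply (\ref{product}) to $\zeta=\Psi(X')$ and
use that $\ell\ge0$ and $\zeta\ge0$. By dominated convergence,
\begin{equation}\label{interest}
E\int_0^Tp_s\,k(X'_s)^-\,ds\le
\frac ck\Big(p_0\Phi(\bar w)+E\int_0^Tp_sq_s\Phi(w_s)\,ds+o(1)\Big).
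\end{equation}

Inequalities (\ref{weak}), (\ref{gain}) and (\ref{interest}) prove the
proposition with $B$ replaced by
\[
B_\delta=c\Big((y-p_0)\bar w-p_0\Phi(\bar w)
+E\int_0^Tp_s\big(\ell_sw_s-q_s\Phi(w_s)\big)ds\Big).
\]
The function $w\mapsto\ell w-q\Phi(w)$ increases from $0$ to $\psi(\ell,q)$ as
$w$ goes from $0$ to $\ell/(\ell+q)$. By monotone convergence,
$B_\delta\uparrow B$ as $\delta\downarrow0$. Since $1/k\le\nu$ and $\delta$ is
arbitrary, the proposition follows.\ep

\end{document}
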